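# Truthful Pareto Auctions with Two or More Items Generically Use One Fixed Exchange Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study combinatorial auctions in which values and payments are $k$-dimensional vectors. A mechanism is truthful if no lie gives an agent a utility vector that dominates her truthful one. This notion presupposes no exchange rate between the $k$ criteria. We show that one is nevertheless forced.

Consider a deterministic mechanism for at least two agents and at least two items, defined on all monotone valuations. Suppose that it is truthful and individually rational, pays no subsidies, and always returns a nondominated welfare vector. Then there is a positive vector $\lambda$, independent of the bids, such that on all generic bids the mechanism has the same winners and the same price thresholds as the VCG mechanism for the $\lambda$-weighted sum. Genericity is a positivity and no-ties condition, and it cannot be omitted. We assume no anonymity, continuity or independence of irrelevant alternatives. For $k\ge2$, all such mechanisms together fail to approximate the Pareto curve within any finite factor. With a single item, in contrast, every continuous strictly increasing scoring rule can be implemented.

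## 1 Introduction

Multiobjective optimization deals with criteria that cannot be converted into one another. When the input is held by selfish agents, one would like a truthful mechanism that does not convert them either. Angel and Bampis [1] proposed a framework for this purpose. Values, payments and utilities are vectors, and a lie is profitable only if it yields a utility vector that dominates the truthful one. They applied it to selecting all nondominated vectors from a list.

This notion of truthfulness seems to leave much freedom. Take a single item and any continuous strictly increasing scoring rule $\Phi$. Give the item to the agent whose vector has the highest score, and charge her the multiple of her vector whose score is the second highest. Her possible payments lie on one level set of $\Phi$, so none dominates another, and the auction is truthful. The designer can therefore pursue any compromise between the criteria.

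In this paper we ask how much of this freedom remains when several items are sold and the mechanism must return a point of the Pareto curve of total welfare. One solution is to fix weights for the criteria and to run the Vickrey–Clarke–Groves (VCG) mechanism [4, 8, 18] on the weighted sum. This is precisely the conversion that the framework was meant to avoid. We prove that, for winners and prices on generic bids, there is no other solution that is individually rational and pays no subsidies.

*Previous works.* Angel and Bampis [1] show that selecting all nondominated vectors cannot be done truthfully. They give an equilibrium version for instances with distinct values and characterize its payments. Their agents have two possible outcomes, being selected or not. Grandoni et al. [6] optimize one criterion and treat the others as budgets. Multi-attribute auctions commonly start from a given scoring rule, and the example above is a vector form of the second-score auction [2]. Related models of incomplete preferences appear in work on Knightian uncertainty [3, 12].

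With one criterion, efficiency determines the objective, and truthfulness then forces Groves payments [7, 9]. With several criteria efficiency leaves a whole Pareto curve to choose from, so the objective itself must be derived. The closest result is therefore Roberts' theorem [17], which derives an affine objective for unrestricted scalar valuations. It has been extended to certain non-quasilinear preferences [13, 15], but it does not cover auction domains. There, the characterization of Lavi, Mu'alem and Nisan [10] for any number of agents assumes independence of irrelevant alternatives, and non-affine mechanisms exist [5]. Malik and Mishra [14] study auctions under requirements similar to ours, with complete preferences and a single currency.

*Our contribution.* Call a deterministic mechanism on all monotone valuations *admissible* if it is truthful, individually rational, free of subsidies and Pareto optimal. Our main result, Theorem 2, holds for any number of criteria, at least two agents and at least two items. Every admissible mechanism has a unique positive weight vector $\lambda$ such that, against generic bids, the prices at which an agent can buy a bundle are bounded exactly by the hyperplane of its $\lambda$-weighted VCG price. It follows that on generic bids the winners are those of VCG. In particular, on generic bids the exchange rate cannot be adapted to the instance, not even by using only the losing bids.

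We first obtain two impossibility results, on nonlinear scoring rules and on approximating the Pareto curve in the sense of [16]. In the last section we show that the main hypotheses are needed, and that the theorem cannot be strengthened to say that the allocation itself always maximizes the weighted sum.

## 2 Problem definition

**Definition 1.** For $x,y\in\mathbb R^k$ we write:

- $x\succeq y$ if $x^a\ge y^a$ for every coordinate $a$;
- $x\succ y$ ($x$ *dominates* $y$) if $x\succeq y$ and $x\ne y$;
- $x\gg y$ ($x$ *strongly dominates* $y$) if $x^a>y^a$ for every $a$.

The all-ones vector is $\mathbf 1$. A *weight vector* is a vector $\lambda\succeq0$ with $\lambda\cdot\mathbf 1=1$. Distinct weight vectors $\lambda,\mu$ are linearly independent. Hence arbitrarily near any $z$ there is a $d$ with $\lambda\cdot d>\lambda\cdot z$ and $\mu\cdot d<\mu\cdot z$.

There are $n\ge2$ agents and a finite set $M$ of at least two items. A *valuation* is a map $v:2^M\to\mathbb R^k$ with $v(\emptyset)=0$ and $v(T)\preceq v(T')$ whenever $T\subseteq T'$. Each agent has a private valuation and may report any valuation. We write $v_{-i}$ for the reports of the agents other than $i$.

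An *allocation* gives disjoint bundles $T_1,\dots,T_n$ to the agents. Its *welfare* is $\sum_i v_i(T_i)$, and it *selects* agent $i$ if $v_i(T_i)\neq0$. The *Maximum Welfare Vector problem* asks for an allocation whose welfare is not dominated by that of any other allocation.

A *Pareto mechanism* maps each profile of reports to such an allocation and to payments $p_i\in\mathbb R^k$. We refer to the nondomination requirement as *efficiency*. The utility of agent $i$ is $u_i=v_i(T_i)-p_i$, computed with her true valuation.

For $T\ne\emptyset$, the *single-minded* valuation $\langle T:q\rangle$ has value $q$ on the supersets of $T$ and $0$ elsewhere. For $T\neq M$ and $h\succeq q$, the valuation $\langle T:q,\,M:h\rangle$ is the same, except that its value on $M$ is $h$. Valuations of these two forms are called *simple*.

## 3 Preliminaries

Individual rationality and truthfulness are taken from [1].

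**Definition 2.** A Pareto mechanism is *admissible* if it has the following properties.

- *Multiobjective individual rationality (MIR):* $p_i\preceq v_i(T_i)$ at every profile.
- *No subsidy:* $p_i\succeq0$ at every profile.
- *Truthfulness:* whatever the others report, no report gives an agent a utility that dominates her utility from reporting her true valuation.

All lemmas below concern a fixed admissible mechanism.

**Definition 3.** Fix $i$ and $v_{-i}$. The *price set* $Q_i(T)$ consists of the vectors $q$ such that some report gives $i$ a bundle containing $T$ for a payment $p\ll q$.

The set $Q_i(T)$ is open and upward closed, contains only vectors $q\gg0$, and contains $Q_i(M)$. It does not depend on the report of $i$. By MIR, if $i$ receives $T'\supseteq T$, then every $q\gg v_i(T')$ is in $Q_i(T)$.

The two lemmas of this section are proved in the Appendix. Parts (b) and (c) of the first are vector forms of the argument of Green and Laffont [7]. Part (a) applies to every report, since every report is a possible true valuation.

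**Lemma 1.** *Fix $i$, $v_{-i}$ and $T\neq\emptyset$.*

*(a) If $q\in Q_i(T)$, then the truthful utility of $i$ does not satisfy $u_i\preceq v_i(T)-q$. In particular, $i$ is selected if $v_i(T)\in Q_i(T)$.*

*(b) Let $w$ be the welfare of some allocation of $M\setminus T$ to the other agents, and let $q\succeq 0$ satisfy $q+w\in Q_i(M)$. If $q\gg0$, then $q\in Q_i(T)$. If $w\ne0$, then some report gives $i$ a superset of $T$ for a payment $p\preceq q$.*

*(c) If $q\in Q_i(T)$, and $z\succeq w$ for every welfare $w$ as in (b), then $q+z\in Q_i(M)$.*

From now on we fix an item $\beta$ and put $A=M\setminus\{\beta\}$. We also write $\beta$ for $\{\beta\}$, and we call $v(\beta)$ and $v(M)$ the *$\beta$-value* and the *$M$-value* of $v$.

**Definition 4.** A valuation is *regular* if $v(M)\gg0$ and every $v(T)$ is either $0$ or $\gg0$. A regular valuation is *narrow* if $v(A)=0$, and *wide* otherwise. A *background* for a pair of agents is a list of narrow valuations for the other $n-2$ agents.

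An allocation selects at most one narrow agent, since she must hold $\beta$.

Given a background, let $\Omega$ be the set of vectors $x\gg0$ that strongly dominate all its $M$-values. For $y\in\Omega$, a valuation is *plain with top $y$* if it has one of two forms:

- $\langle\beta:s,\,M:y\rangle$ with $0\preceq s\preceq y$, which includes $\langle\beta:y\rangle$ and $\langle M:y\rangle$;
- $\langle A:t,\,M:y\rangle$, where $y-t$ dominates $0$ and every $\beta$-value of the background.

**Lemma 2.** *For every pair $\{i,j\}$ and every background there is a unique weight vector $\mu_{ij}=\mu_{ji}$ with the following property. Let $x,y\in\Omega$, and let one agent of the pair report a plain valuation with top $y$. Then $x$ is in the price set of $M$ for the other agent if and only if $\mu_{ij}\cdot x>\mu_{ij}\cdot y$.*

At this stage $\mu_{ij}$ may depend on the pair and on the background in an arbitrary way.

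## 4 Impossibility results

If agents $3,\dots,n$ report the zero valuation, an admissible mechanism induces an admissible mechanism for two agents. In this section $\mu$ is the weight vector that Lemma 2 gives for the latter, with $\Omega=\{x:x\gg0\}$.

**Proposition 1.** *Let $\Phi$ be a continuous function on the nonnegative orthant with $\Phi(x)>\Phi(y)$ whenever $x\succ y$. If an admissible mechanism always maximizes $\Phi$ of the welfare, then $\Phi$ is an increasing function of a weighted sum with positive weights.*

*Proof.* Let $x,y\gg0$ with $\mu\cdot x>\mu\cdot y$. On the reports $\langle M:x\rangle$ and $\langle M:y\rangle$ the first agent is selected, so $\Phi(x)\ge\Phi(y)$. By continuity, $\mu\cdot x\ge\mu\cdot y$ implies $\Phi(x)\ge\Phi(y)$ on the whole orthant. Strict monotonicity then gives $\mu\gg0$. ∎

**Proposition 2.** *Let $k\ge2$ and $\rho>1$. There is a profile with a nondominated welfare vector $W$ on which every admissible mechanism returns a welfare smaller than $W/\rho$ in some coordinate.*

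*Proof.* Write $(a,b)$ for the vector with first coordinate $a$ and all other coordinates $b$. Take
$$v_1=\langle A:(\rho,1),\,M:(5\rho,1)\rangle,\qquad v_2=\langle\beta:(1,\rho),\,M:(1,5\rho)\rangle,$$
and zero valuations for the others. Selecting both agents gives the nondominated welfare $W=(\rho+1)\mathbf 1$.

Suppose that a mechanism does so. By Lemma 1(c), $W+\varepsilon\mathbf 1$ is in $Q_1(M)$ and in $Q_2(M)$ for every $\varepsilon>0$. Both valuations are plain, so $\mu\cdot W\ge\mu\cdot v_2(M)$ and $\mu\cdot W\ge\mu\cdot v_1(M)$. Adding these gives $2\rho+2\ge5\rho+1$, which is false. So only one agent is selected, and some coordinate of the welfare equals $1$. ∎

## 5 A Pareto mechanism for the Maximum Welfare Vector problem

Let $\lambda\gg0$ be a weight vector. The *score* of an allocation with welfare $W$ is $\lambda\cdot W$, and an allocation of maximum score is *optimal*. Let $\mathrm{OPT}_{-i}(R)$ be the largest score of an allocation of $R\subseteq M$ to the agents other than $i$. The VCG price of $T$ for agent $i$ is
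$$\pi_i(T)=\mathrm{OPT}_{-i}(M)-\mathrm{OPT}_{-i}(M\setminus T).$$
It is nonnegative and nondecreasing in $T$, and
$$\lambda\cdot v_i(T)-\pi_i(T)=(\text{best score of an allocation giving } T \text{ to } i)-\mathrm{OPT}_{-i}(M).\tag{1}$$

**Algorithm 1: the Pareto mechanism $\mathcal M_\lambda$.**

1. Choose an optimal allocation $(T_1,\dots,T_n)$.
2. Charge each agent $p_i=\theta_iv_i(T_i)$, where $\theta_i\in[0,1]$ is such that $\lambda\cdot p_i=\pi_i(T_i)$.

**Theorem 1.** *For every weight vector $\lambda\gg0$, the mechanism $\mathcal M_\lambda$ is admissible.*

*Proof.* This is the usual VCG argument. By (1), $\theta_i$ exists and a truthful report maximizes $\lambda\cdot u_i$. Since $x\succ y$ implies $\lambda\cdot x>\lambda\cdot y$, efficiency and truthfulness follow. ∎

The rest of this section shows that every admissible mechanism has the price sets of some $\mathcal M_\lambda$ on the following bids. The condition plays the role of the distinct values property in [1].

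**Definition 5.** A family of valuations is *$\lambda$-generic* if they are regular and any two allocations with the same score give each agent the same value vector.

Lemmas 3–7 show that all the vectors $\mu_{ij}$ are equal to one positive vector. Lemmas 8–11 then determine the prices, by induction on the number of wide valuations.

In the next two lemmas, $x$ is *large* if it strongly dominates the $M$-values of all the narrow valuations involved. The background of $\mu_{ij}$ is always the current list of reports of the agents other than $i$ and $j$.

**Lemma 3.** *Let $i$ report $\langle A:x\rangle$ with $x$ large. Let the other valuations be narrow, with at least one nonzero $\beta$-value. Then $\beta$ goes to an agent $j\ne i$ with $v_j(\beta)\ne0$, and $\mu_{ij}\cdot v_j(\beta)\ge\mu_{ij}\cdot v_l(\beta)$ for all $l\neq i$.*

*Proof.* By efficiency, $i$ receives $A$ and $\beta$ goes to some $j$ with $z=v_j(\beta)\neq0$. For $\varepsilon>0$, Lemma 1(c) gives $h=x+z+\varepsilon\mathbf 1\in Q_j(M)$.

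Let $j$ report $\langle M:h\rangle$ instead. She receives $M$, so now $x\notin Q_i(A)$. For $l\notin\{i,j\}$, Lemma 1(b) gives $x+v_l(\beta)\notin Q_i(M)$. By Lemma 2, $\mu_{ij}\cdot v_l(\beta)\le\mu_{ij}\cdot z+\varepsilon$. Let $\varepsilon\to0$. ∎

**Lemma 4.** *Let all valuations be narrow, and let $i$ be the selected agent. Suppose that $j\ne i$ and that $y=v_j(\beta)$ satisfies $\mu_{ij}\cdot y>\mu_{ij}\cdot v_i(M)$.*

*(a) If $z\succeq0$ and $z\succeq v_l(\beta)$ for all $l\notin\{i,j\}$, then $\mu_{ij}\cdot y\le\mu_{ij}\cdot z$.*

*(b) For every small $\varepsilon>0$ there is a large $x'$ such that $j$ is not selected when she reports $\langle\beta:y-3\varepsilon\mathbf 1\rangle$ and $i$ reports $\langle A:x'\rangle$.*

*Proof.* The vector $y$ is nonzero, so $y\gg0$. Take $x$ large, $\varepsilon>0$ small, and $d=v_i(M)+\varepsilon\mathbf 1$. We have $d\in Q_i(\beta)$. Nobody values $A$, so $d\in Q_i(M)$ by Lemma 1(c).

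Let $i$ report $\langle A:x,\,M:x+d\rangle$. Any bundle other than $M$ leaves her a utility $\preceq x$, so she receives $M$ by Lemma 1(a). Hence $y\notin Q_j(\beta)$, and $x+y\notin Q_j(M)$ by Lemma 1(b).

Now let $j$ report $\langle M:h\rangle$ with $h=x+y-\varepsilon\mathbf 1$. She is not selected, so by efficiency $i$ is. If $i$ received $M$, then $x+d+\varepsilon\mathbf 1$ would be in $Q_i(M)$. Lemma 2 would give $\mu_{ij}\cdot v_i(M)+3\varepsilon>\mu_{ij}\cdot y$, which is false for small $\varepsilon$. So $i$ receives $A$, and $x'=x+\varepsilon\mathbf 1\in Q_i(A)$ against $\langle M:h\rangle$.

For (a), Lemma 1(c) gives $x'+z\in Q_i(M)$. By Lemma 2, $\mu_{ij}\cdot z+2\varepsilon>\mu_{ij}\cdot y$. Let $\varepsilon\to0$.

For (b), the report $\langle A:x'\rangle$ is selected against $\langle M:h\rangle$. So $h\notin Q_j(M)$ against $\langle A:x'\rangle$. By Lemma 1(c), $h-x'=y-2\varepsilon\mathbf 1\notin Q_j(\beta)$, and the claim follows from MIR. ∎

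An agent of a background *leads* if one of the following holds.

- Her $M$-value strongly dominates her own $\beta$-value and all other $M$-values of the background. We then say that she leads *on $M$*.
- Her $\beta$-value strongly dominates $0$ and all other $\beta$-values of the background. We then say that she leads *on $\beta$*.

**Lemma 5.** *Fix distinct agents $i,j,l$ and narrow valuations $g$ for the others. There is a weight vector $\nu$ such that $\mu_{ij}=\nu$ for every background $(v_l,g)$ in which $l$ leads, and $\mu_{il}=\nu$ for every background $(v_j,g)$ in which $j$ leads.*

*Proof.* Suppose first that $l$ leads on $M$. Put $z=v_l(M)$, and let $a$ be $\mu_{ij}$ for $(v_l,g)$. We show that $a$ depends only on $z$.

For large integers $N$, put $y_N=z-\mathbf 1/N$ and let $b_N$ be $\mu_{il}$ for $(\langle\beta:y_N\rangle,g)$. Pass to a subsequence along which $b_N\to b$. This can be done knowing only $z$, so it suffices to show that $a=b$.

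If $a\ne b$, choose $d$ with $b\cdot d>b\cdot z$ and $a\cdot d<a\cdot z$. Take it so near $z$ that it strongly dominates $v_l(\beta)$ and all values in $g$. For large $N$,
$$a\cdot y_N>a\cdot d\qquad\text{and}\qquad b_N\cdot d>b_N\cdot z.$$
Let $i,j,l$ report $\langle\beta:d\rangle$, $\langle\beta:y_N\rangle$ and $v_l$. By efficiency the selected agent is $i$ or $l$. If it is $i$, Lemma 4(a), applied to the loser $j$ with the bound $d$, contradicts the first inequality. If it is $l$, Lemma 4(a), applied to the loser $i$ with the bound $z$, contradicts the second.

Thus $\mu_{ij}$ is a function $f(z)$ of $v_l(M)=z$ when $l$ leads on $M$. By symmetry, $\mu_{il}$ is a function $f'(y)$ of $v_j(M)=y$ when $j$ leads on $M$.

Next, let $s=v_j(\beta)$ and $t=v_l(\beta)$ strongly dominate $0$ and all $\beta$-values in $g$. In Lemma 3 the item $\beta$ then goes to $j$ or to $l$, so
$$\mu_{ij}\cdot(s-t)\ge0\qquad\text{or}\qquad\mu_{il}\cdot(t-s)\ge0.\tag{2}$$
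Apply this to $v_j=\langle\beta:s,\,M:y\rangle$ and $v_l=\langle\beta:t,\,M:z\rangle$, where $y,z$ are leading $M$-values and $s,t$ are strongly dominated by both. The vectors $s,t$ range over a nonempty open box, so $s-t$ can point in any direction. Hence (2) forces $f(z)=f'(y)$, and both functions equal one constant $\nu$.

Finally, let $l$ lead on $\beta$. Apply (2) with $v_j=\langle\beta:s,\,M:y\rangle$, where $s$ ranges over a neighbourhood of $t$ and $y$ makes $j$ lead on $M$. Since $\mu_{il}=\nu$, we get $\mu_{ij}=\nu$. The case where $j$ leads on $\beta$ is symmetric. ∎

**Lemma 6.** *There is a weight vector $\lambda$ with $\mu_{ij}=\lambda$ for all pairs and all backgrounds.*

*Proof.* We may assume $n\ge3$. By Lemma 5, two reversible moves preserve the weight vector. A leading agent may change to another valuation with which she leads. She may also trade places with a member of the pair, who takes over her valuation.

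*Step 1.* A *ladder* is a list of valuations $\langle\beta:z\rangle$ whose values are positive and totally ordered by $\gg$. Suppose that the background is a ladder, and let $K$ be a sufficiently large number. Change its top valuation to $\langle M:K\mathbf 1\rangle$, the next to $\langle M:2K\mathbf 1\rangle$, and so on. Each agent leads on $\beta$ before her change and on $M$ after it. Hence ladders with the same agents in the same order have the same weight vector.

Just before her change, an agent can trade places with either member of the pair. Undoing the earlier changes then gives the ladder with these two names transposed. Such transpositions generate all permutations of the agents. So all ladders have the same weight vector, which we call $\lambda$.

*Step 2.* Consider backgrounds made of $r$ agents with zero $\beta$-value and a possibly empty ladder, whose values are strongly dominated by the $M$-values of those $r$ agents. We show $\mu_{ij}=\lambda$ by induction on $r$. The case $r=0$ is Step 1.

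Let $z$ maximize $\lambda\cdot z$ among the $r$ $M$-values, and suppose that $\mu=\mu_{ij}\ne\lambda$. Choose $d$ and $y\ll z$ near $z$, both strongly dominating $0$ and the ladder, with
$$\lambda\cdot d>\lambda\cdot z\qquad\text{and}\qquad\mu\cdot d<\mu\cdot y.$$
Let $i$ report $\langle\beta:d\rangle$ and $j$ report $\langle\beta:y\rangle$. Agent $i$ is not selected, by Lemma 4(a) applied to $j$ with the bound $d$. By efficiency, the selected agent $l$ is therefore one of the $r$ agents.

In the background of $\{i,l\}$, agent $j$ leads on $\beta$. One move lowers her to a new rung just above the ladder, or just above $0$ if the ladder is empty. So $\mu_{il}=\lambda$ by induction. As $\lambda\cdot d>\lambda\cdot v_l(M)$, Lemma 4(a) applied to $i$ with the bound $y$ gives $\lambda\cdot d\le\lambda\cdot y<\lambda\cdot z$, a contradiction.

*Step 3.* For an arbitrary background we use induction on the number of nonzero $\beta$-values. If there are none, Step 2 applies.

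Otherwise let $z\gg0$ be a $\beta$-value maximizing $\lambda\cdot z$, and suppose that $\mu_{ij}\neq\lambda$. Choose $y\gg0$ with $\lambda\cdot y>\lambda\cdot z$ and $\mu_{ij}\cdot y<\mu_{ij}\cdot z$. Let $j$ report $\langle\beta:y,\,M:K\mathbf 1\rangle$ with $K$ sufficiently large, and let $i$ report as in Lemma 3. The item $\beta$ cannot go to $j$. So it goes to another agent $l$ with $v_l(\beta)\neq0$ and $\mu_{il}\cdot v_l(\beta)\ge\mu_{il}\cdot y$.

In the background of $\{i,l\}$, agent $j$ leads on $M$, and one move changes her valuation to $\langle M:K\mathbf 1\rangle$. By induction $\mu_{il}=\lambda$. Thus $\lambda\cdot v_l(\beta)>\lambda\cdot z$, contrary to the choice of $z$. ∎

**Lemma 7.** *We have $\lambda\gg0$.*

*Proof.* Suppose, after renumbering, that $\lambda^1>0=\lambda^2$. Let $e_1,e_2$ be the corresponding unit vectors. Let every agent other than $i,j$ report $\langle M:\mathbf 1\rangle$. With $x=4\cdot\mathbf 1$, let $i$ report the plain valuation $\langle A:x,\,M:x+e_1+2e_2\rangle$.

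For $q\succeq0$, Lemma 2 says that $x+q\in Q_j(M)$ if and only if $\lambda\cdot q>\lambda^1$. By Lemma 1(b), for every $c>1$ agent $j$ can obtain $\beta$ for a payment $\preceq ce_1$. By Lemma 1(c), any payment $p$ for a bundle containing $\beta$ satisfies $\lambda\cdot p\ge\lambda^1$.

By truthfulness, the report $\langle\beta:2e_1\rangle$ is therefore selected. It pays $c_0e_1$ with $c_0\ge1$, and $c_0>1$ would allow a profitable lie. So $j$ can obtain $\beta$ for exactly $e_1$.

With the valuation $\langle\beta:e_1+e_2\rangle$ she can then secure the utility $e_2\succ0$, so this report is also selected. The resulting welfare is $\preceq x+e_1+e_2\prec v_i(M)$, which contradicts efficiency. ∎

From now on, scores, VCG prices and genericity refer to this $\lambda$. Its smallest coordinate is $\lambda_{\min}$.

A subfamily of a generic family is generic. Adding a regular valuation preserves genericity if the weighted differences between its distinct values, including $0$, avoid the finitely many score differences of the family. In the constructions below these differences are nonconstant affine functions of parameters chosen in open sets. So we can keep the profile generic, and we always do.

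Given $i$ and $v_{-i}$, a nonempty bundle $T$ is *overpriced* if some $q\gg0$ with $\lambda\cdot q>\pi_i(T)$ is not in $Q_i(T)$. It is *underpriced* if some $q\in Q_i(T)$ has $\lambda\cdot q<\pi_i(T)$. If $T$ is not underpriced, every payment $p$ for it satisfies $\lambda\cdot p\ge\pi_i(T)$.

**Lemma 8.** *(a) At a generic profile, an agent who is selected by an optimal allocation and has no overpriced bundle is selected by the mechanism.*

*(b) Suppose that the mechanism gives $T$ to $i$, and that every allocation giving her $T$ has score less than $\mathrm{OPT}_{-i}(M)$. Then $T$ is underpriced.*

*(c) If some bundle is overpriced, then $M$ is overpriced.*

*Proof.* (a) By genericity every optimal allocation selects the agent. So (1) is positive for her bundle in such an allocation, and Lemma 1(a) applies.

(b) By MIR and (1), $\lambda\cdot p_i\le\lambda\cdot v_i(T)<\pi_i(T)$.

(c) Apply Lemma 1(b), with $w$ the welfare of a best allocation of $M\setminus T$ to the others. ∎

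We use the following two statements.

- $\mathsf U(r)$: no agent has an overpriced bundle against a generic family with at most $r$ wide valuations.
- $\mathsf L(r)$: no agent has an underpriced bundle against such a family.

**Lemma 9.** *$\mathsf U(0)$ holds.*

*Proof.* Otherwise, by Lemma 8(c), some agent $j$ facing narrow valuations has a vector $y\gg0$ outside $Q_j(M)$ with $\lambda\cdot y>\mathrm{OPT}_{-j}(M)$. Nobody else values $A$, so $y\notin Q_j(\beta)$ by Lemma 1(c).

For small $\varepsilon>0$ the report $\langle\beta:y-\varepsilon\mathbf 1\rangle$ is thus not selected, and some other agent $i$ is. By Lemma 4(b), $j$ is not selected either when she lowers her value slightly more and $i$ reports a suitable large $\langle A:x'\rangle$. But $j$ still has the strictly largest weighted $\beta$-value, which contradicts Lemmas 3 and 6. ∎

For the next step we would like to use a cheap bundle to force a dominated outcome. The difficulty is that the mechanism may respond by switching between incomparable allocations of the remaining items. The proof first builds a profile in which it cannot switch.

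**Lemma 10.** *$\mathsf U(r)$ implies $\mathsf L(r)$.*

*Proof.* Among the counterexamples $(i,v_{-i})$ to $\mathsf L(r)$, choose one with the fewest non-simple valuations.

The bundle $M$ is not underpriced. Otherwise $i$ could win $M$ with a report $\langle M:d\rangle$ such that $\lambda\cdot d<\mathrm{OPT}_{-i}(M)$. This report is narrow, and an optimal allocation selects some other agent. By $\mathsf U(r)$ and Lemma 8(a) the mechanism would select that agent too, which is impossible.

Let $B\ne M$ be an inclusion-maximal underpriced bundle. Choose an item $\xi\notin B$, taking $\xi=\beta$ if $\beta\notin B$. Put
$$B'=B\cup\{\xi\},\qquad R=M\setminus B'\subseteq A,\qquad L=\mathrm{OPT}_{-i}(M),\qquad K=\mathrm{OPT}_{-i}(R).$$

*Step 1: a report for $i$.* Choose $q_0\in Q_i(B)$ and $\gamma>0$ such that $q=q_0+\gamma\mathbf 1$ has $\lambda\cdot q<\pi_i(B)$. Choose $\varepsilon>0$ with $2\varepsilon<\gamma\lambda_{\min}$, so small that no allocation of $R$ to the others has a score in $[K-2\varepsilon,K)$.

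Since $\pi_i(B)\le\pi_i(B')=L-K$, we can add a positive multiple of $\mathbf 1$ to $q$ to get a vector $q'$ with $\lambda\cdot q'=L-K+2\varepsilon$. Put $h=q'+(K-\varepsilon)\mathbf 1$ if $K>0$, and $h=q'$ if $K=0$. If $K>0$, then $K>2\varepsilon$ and hence $h\gg q'$.

Let $i$ report the value $h$ on $M$, the value $q'$ on the other supersets of $B'$, the value $q$ on the remaining supersets of $B$, and $0$ elsewhere. Call this profile $v^0$.

Its optimal allocations have score $L+2\varepsilon$. They give $i$ a superset of $B'$. By genericity they all select the same set $X$ of other agents, with the same total value $W$, and $\lambda\cdot W=K$. The agents of $X$ value subsets of $R$, so they are wide. Every non-optimal allocation has score at most $L$, except that giving $M$ to $i$ has score $L+\varepsilon$ when $K>0$.

*Step 2: the other winners are determined.* A *test profile* is either $v^0$ or a generic profile obtained from it by changing the valuation of one agent $j\notin X\cup\{i\}$. The new valuation must be simple, it must be narrow if the old one was, and all allocations selecting $j$ must have score less than $L+\varepsilon$. Such a change preserves the optimal score, $X$ and $W$.

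*Claim. At a test profile the mechanism selects $i$ and all agents of $X$, the latter with total value $W$. Any further selected agent holds $\xi$.*

Agent $i$ and the agents of $X$ each face at most $r$ wide valuations. So they are selected, by $\mathsf U(r)$ and Lemma 8(a).

Let $l\in X$, and let $C$ be an inclusion-minimal subset of her bundle with the same value. Suppose that no optimal allocation gives her $C$. Then $v_l$ is not simple. Indeed, $l$ receives $M$ neither from the mechanism nor in an optimal allocation. For a simple valuation, $C$ would therefore be its defining bundle, to which her optimal bundle can be trimmed.

Let $l$ report $\langle C:v_l(C)+\delta\mathbf 1\rangle$ with $\delta>0$ small. She is still selected, by Lemma 1(a). Now every allocation has score less than $L+\varepsilon$, except for giving $M$ to $i$, which has become the only optimum. The number of wide valuations has not increased. So $i$ is selected, and she receives a bundle $D\ne M$ for a payment $p$.

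The family facing $i$ has fewer non-simple valuations than $v_{-i}$, so $D$ is not underpriced. With the VCG prices of this new family, (1) shows that $s=p+h-v_i(D)\gg0$ satisfies
$$\lambda\cdot s\ \ge\ \pi_i(D)+\lambda\cdot h-\lambda\cdot v_i(D)\ >\ \pi_i(M).$$
By $\mathsf U(r)$, $s\in Q_i(M)$. But $u_i=h-s$, which contradicts Lemma 1(a).

Hence each $l\in X$ holds a set that some optimal allocation gives to her, and that set carries her whole value. These sets are disjoint and lie in $R$. By genericity their total value is $W$. A further selected agent without $\xi$ would hold a subset of $R$, since $i$ holds $B$. Together with these sets and with $B'$ for $i$, this would give a score above $L+2\varepsilon$. The claim follows.

*Step 3: a dominated outcome.* At $v^0$, agent $i$ does not receive $\xi$. Otherwise her bundle would not be underpriced, by the maximality of $B$, and (1) would give $\lambda\cdot u_i\le2\varepsilon$. Since $u_i\succeq0$, we would get $u_i\preceq\gamma\mathbf 1=v_i(B)-q_0$, contrary to Lemma 1(a).

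So $i$ obtains the value $q$. The welfare $q+W$ is dominated by $q'+W$. Hence there is a further selected agent $j$, and by the claim there is only one. She holds a bundle $C\ni\xi$ of value $z$. All allocations that select $j$ have score at most $L$. In particular $\lambda\cdot(q+W+z)\le L$.

Choose $0<\delta<\delta'<\varepsilon$, and let $j$ report
$$\langle C:z+\delta\mathbf 1,\ M:q+W+z+\delta'\mathbf 1\rangle.$$
This gives a test profile. Agent $j$ is selected, because $z+\delta\mathbf 1\in Q_j(C)$. By the claim $i$ is also selected. So $j$ holds $\xi$ but not all of $M$, and the welfare is exactly $q+W+z+\delta\mathbf 1$. Giving $M$ to $j$ dominates it, a contradiction. ∎

**Lemma 11.** *$\mathsf U(r)$ and $\mathsf L(r)$ together imply $\mathsf U(r+1)$.*

*Proof.* Suppose that $j$ has an overpriced bundle against a generic family with $r+1$ wide valuations. By Lemma 8(c) there is $y\gg0$ with $\lambda\cdot y>\mathrm{OPT}_{-j}(M)$ such that the report $\langle M:y\rangle$ is not selected. Fix this report, which is narrow.

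Some $i\ne j$ is selected, and her bundle $T_0$ is underpriced by Lemma 8(b). If $v_i$ were wide, this would contradict $\mathsf L(r)$. So $v_i$ is narrow and $\beta\in T_0$. We now keep $v_{-i}$ fixed and let $i$ make other narrow reports. Every wide agent then faces $r$ wide valuations. Note that $\pi_i(M)=\lambda\cdot y$.

We first show that
$$\beta\in T,\quad q\in Q_i(T),\quad\lambda\cdot q<\pi_i(T)\quad\Longrightarrow\quad q\in Q_i(M).\tag{3}$$
We may assume $T\ne M$. Choose $q'\ll q''\ll q$ with $q'\in Q_i(T)$, and let $i$ report $\langle T:q',\,M:q''\rangle$. She is selected, so $j$ is not. Every allocation that does not select $j$ has score less than $\lambda\cdot y$. Any other selected agent would lack $\beta$ and so be wide. Her bundle would be underpriced by Lemma 8(b), contrary to $\mathsf L(r)$. Thus only $i$ is selected. By efficiency she receives $M$, which proves (3).

Applying (3) to $T_0$ gives $d\in Q_i(M)$ with $\lambda\cdot d<\lambda\cdot y$. Put $K=\mathrm{OPT}_{-i}(A)$. It is positive because there is a wide agent, and $\pi_i(\beta)=\lambda\cdot y-K$. Choose $\gamma>0$ such that $h=d+\gamma\mathbf 1$ satisfies
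$$\pi_i(\beta)<\lambda\cdot h<\lambda\cdot y.$$
Then choose $x=\theta h$ with $0<\theta<1$ and $\lambda\cdot x=\pi_i(\beta)+\varepsilon$, where $0<\varepsilon<\gamma\lambda_{\min}$. Let $i$ report $\langle\beta:x,\,M:h\rangle$.

The optimal score is now $\lambda\cdot y+\varepsilon$. It is attained by giving $\beta$ to $i$ and subsets of $A$ to wide agents. By $\mathsf U(r)$ and Lemma 8(a) the mechanism selects a wide agent, so $i$ does not receive $M$. Agent $i$ is nevertheless selected, since $h\in Q_i(M)$. Her utility is therefore $u_i=x-p$ for some payment $p$.

If $\lambda\cdot p\ge\pi_i(\beta)$, then $\lambda\cdot u_i\le\varepsilon$, and so $u_i\preceq\gamma\mathbf 1=h-d$. If $\lambda\cdot p<\pi_i(\beta)$, then for small $\delta>0$ we have $p+\delta\mathbf 1\in Q_i(M)$ by (3), and $u_i\preceq h-(p+\delta\mathbf 1)$ because $x\ll h$. Both cases contradict Lemma 1(a). ∎

**Theorem 2.** *Let there be at least two agents and at least two items. For every admissible mechanism there is a unique weight vector $\lambda\gg0$ such that, for every agent $i$, every $\lambda$-generic $v_{-i}$ and every nonempty bundle $T$,*
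$$Q_i(T)=\{q\gg0:\ \lambda\cdot q>\pi_i(T)\}.$$
*Moreover, the following hold at every $\lambda$-generic profile.*

1. *The mechanism selects exactly the same agents as $\mathcal M_\lambda$.*
2. *An agent who receives $T_i$ pays a vector with $\lambda\cdot p_i\ge\pi_i(T_i)$, with equality if $p_i\gg0$.*
3. *If all valuations are single-minded, the allocation maximizes the $\lambda$-weighted welfare.*

*Proof.* Take $\lambda$ from Lemmas 6 and 7. By Lemmas 9–11, $\mathsf U(r)$ and $\mathsf L(r)$ hold for all $r$. Since price sets are open, this gives the formula.

For uniqueness, let each agent $l\ge2$ report $\langle M:l\mathbf 1\rangle$. This family is generic for every positive weight vector, and the set $Q_1(M)=\{q\gg0:\lambda\cdot q>n\}$ determines $\lambda$.

The inequality in part 2 holds because no bundle is underpriced. If it were strict and $p_i\gg0$, then $p_i$ would be in $Q_i(T_i)$, contrary to Lemma 1(a).

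For part 1, Lemma 8(a) shows that every agent selected by $\mathcal M_\lambda$ is selected. Conversely, if the mechanism selects $i$, then $\lambda\cdot v_i(T_i)\ge\lambda\cdot p_i\ge\pi_i(T_i)$. By (1), some allocation that selects $i$ has score at least $\mathrm{OPT}_{-i}(M)$. So some optimal allocation selects her, and by genericity all of them do.

Part 3 follows, because for single-minded agents the set of selected agents determines the welfare. ∎

## 6 Mechanisms under weaker assumptions

We finish by showing where the theorem stops.

**Proposition 3.** *A nonlinear scoring rule $\Phi$ as in Proposition 1 can be used truthfully if there is only one item, or if any one of efficiency, MIR and no subsidy is dropped.*

*Proof.* With one item, use the auction of the Introduction. Let $\tau$ be the highest score among the rivals of an agent. All her possible payments as a winner have score $\tau$, so none dominates another. If she loses, her value has score at most $\tau$ and dominates none of them. Hence the auction is admissible. With several items, selling $M$ as one lot in this way keeps every requirement except efficiency.

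If subsidies are allowed, maximize $\Phi$ of the welfare and use the Groves payments $p_i=-\sum_{l\ne i}v_l(T_l)$. The utility of each agent is then the welfare vector, so MIR and truthfulness hold. Adding $\sum_{l\ne i}v_l(M)$ to $p_i$ removes the subsidies and preserves truthfulness, at the expense of MIR. ∎

**Proposition 4.** *The formula of Theorem 2 can fail against regular valuations with ties. Part 3 can fail at a generic profile whose valuations are not single-minded.*

*Proof.* Let $k=2$ and $\lambda=(\frac12,\frac12)$. In each case we modify $\mathcal M_\lambda$.

For the first claim take $n=3$. Whenever $v_2=\langle M:(9,1)\rangle$, $v_3=\langle M:(1,9)\rangle$ and $v_1(M)\succeq(4,4)$, give $M$ to agent 1 for the payment $(4,4)$. This is efficient, and the weighted price is $4$ although $\pi_1(M)=5$.

Against these reports, the other nonzero payments of agent 1 have weighted value $5$, so $(4,4)$ dominates none of them. A valuation that cannot afford $(4,4)$ would get a negative utility coordinate by paying it. So agent 1 has no profitable lie. Agents 2 and 3 have zero utility at the modified profiles under both mechanisms, and a lie that leads to such a profile gives them nothing. The mechanism is therefore admissible.

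For the second claim take two agents and $M=\{\alpha,\beta\}$, with the following generic profile.

| | $\alpha$ | $\beta$ | $M$ |
|---|---|---|---|
| $v_1$ | $(21,1)$ | $(4,17)$ | $(21,17)$ |
| $v_2$ | $(3,17)$ | $(22,1)$ | $(22,17)$ |

At this profile only, give $\beta$ to agent 1 for $(4,15)$ and $\alpha$ to agent 2 for $(3,14)$. The welfare $(7,34)$ is nondominated, but its score is below that of $(43,2)$.

Both weighted payments equal the VCG prices, so no other valuation gains by imitating these reports. The utilities are $(0,2)$ and $(0,3)$. An agent who lies to obtain the other single item has second utility coordinate at most $1$, and no other lie increases her weighted utility. So this mechanism is admissible too. ∎

## A Appendix

**Proof of Lemma 1.** (a) A report witnessing $q\in Q_i(T)$ gives a utility $\gg v_i(T)-q$. This proves the first claim. An agent who is not selected has utility $0$, which gives the second.

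(b) Let $w\ne0$, so that $T\ne M$. For small $\varepsilon>0$, the vector $h=q+(1-\varepsilon)w$ is in $Q_i(M)$. By (a), the report $\langle T:q,\,M:h\rangle$ is selected. It does not receive $M$, because $h\prec q+w$. So it receives a superset of $T$ of value $q$, and pays $p\preceq q$.

Now let $q\gg0$. If $w\ne0$, apply the above to $q-\delta\mathbf 1$ for small $\delta>0$. If $w=0$, use $Q_i(M)\subseteq Q_i(T)$.

(c) We may assume $T\neq M$. Choose $\varepsilon>0$ with $q'=q-2\varepsilon\mathbf 1\in Q_i(T)$. The report $\langle T:q',\,M:q'+z+\varepsilon\mathbf 1\rangle$ is selected. Any allocation that selects it with a bundle other than $M$ has welfare $\preceq q'+z$, and is dominated. So it receives $M$, for a payment $\ll q+z$. ∎

**Proof of Lemma 2.** The plan of showing that a set of differences is closed under addition, and is therefore a half-space, comes from the proof of Roberts' theorem [11, 17]. Every statement below also holds with $i$ and $j$ exchanged.

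*Step 1: only the top matters.* We claim that if $x\in Q_i(M)$ against one plain valuation with top $y'$, then $x\in Q_i(M)$ against every plain valuation with top $y\ll y'$.

Choose $x'\ll x$ in the first of these price sets, and let $i$ report $\langle M:x'\rangle$. Against the first valuation she receives $M$, so $y'\notin Q_j(M)$. Suppose that she is not selected against the second valuation. By efficiency $j$ is then selected.

If the valuation of $j$ is $\langle A:t,\,M:y\rangle$, efficiency gives her $M$, so $y'\in Q_j(M)$. If it is $\langle\beta:s,\,M:y\rangle$, then $y'\in Q_j(\beta)$. Nobody else values $A$, so again $y'\in Q_j(M)$, by Lemma 1(c). Both cases are contradictions. Hence $i$ is selected and pays at most $x'$, which proves the claim.

For $x,y\in\Omega$, write $x\rhd_iy$ if $x\in Q_i(M)$ against some plain valuation whose top is $\gg y$. By the claim, $x$ is then in $Q_i(M)$ against every plain valuation with top $y$. The relation is open, and it is preserved by raising $x$ or lowering $y$. It has three further properties, for vectors in $\Omega$.

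- (P1) We cannot have both $x\rhd_iy$ and $y\rhd_jx$.
- (P2) If $x'\ll x$ and $y\ll y'$, then $x\rhd_iy$ or $y'\rhd_jx'$.
- (P3) If $x\gg y$, then $x\rhd_iy$.

For (P1), the reports $\langle M:x\rangle$ and $\langle M:y\rangle$ cannot both be selected. For (P2), let $i$ and $j$ report $\langle M:x''\rangle$ and $\langle M:y''\rangle$ with $x'\ll x''\ll x$ and $y\ll y''\ll y'$. By efficiency one of them is selected, and this gives one of the two alternatives. For (P3), use such reports with $y\ll y''\ll x''\ll x$, where efficiency selects $i$.

*Step 2: translation.* We show that $x\rhd_iy$ implies $x+t\rhd_iy+t$ for all $t\gg0$. Choose $x'\ll x$ and $y'\gg y$ in $\Omega$ with $x'\rhd_iy'$. Let $i$ report $\langle A:t,\,M:x'+t\rangle$ and let $j$ report $\langle\beta:y'\rangle$. Both reports are plain.

We have $x'\in Q_i(M)$, and any bundle other than $M$ leaves $i$ a utility $\preceq t$. So she receives $M$ by Lemma 1(a). Hence $y'\notin Q_j(\beta)$, and $y'+t\notin Q_j(M)$ by Lemma 1(b). Thus $y'+t\rhd_jx'+t$ fails, and (P2) gives the assertion.

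Put $D_i=\{x-y:x\rhd_iy\}$. This set is open and upward closed, and by (P3) it contains every vector $\gg0$. If $\delta\in D_i$, then $y+\delta\rhd_iy$ whenever all coordinates of $y$ are sufficiently large.

*Step 3: addition.* Let $\delta\in D_i$ and $\delta'\in D_j$. Put $c=\tau\mathbf 1$, $a=c+\delta'$ and $b=a+\delta$. For large $\tau$ we have $a\rhd_jc$ and $b\rhd_ia$, and the reports
$$v_i=\langle A:b/2,\,M:c\rangle,\qquad v_j=\langle\beta:b/2,\,M:a\rangle$$
are plain. Since $a\in Q_j(M)$, agent $j$ is selected. Since $b\in Q_i(M)$, Lemma 1(b) gives $b/2\in Q_i(A)$, so agent $i$ is selected too.

Therefore $j$ receives $\beta$ and pays at most $b/2$. By Lemma 1(c), $b+\varepsilon\mathbf 1\in Q_j(M)$ for all $\varepsilon>0$. So $b+\varepsilon\mathbf 1\rhd_jc-\varepsilon\mathbf 1$ for small $\varepsilon$, which gives $\delta+\delta'+2\varepsilon\mathbf 1\in D_j$. As $D_i$ is open, we conclude that $D_i+D_j\subseteq D_j$.

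Since $D_j$ contains all vectors $\gg0$ and $D_i$ is open, it follows that $D_i\subseteq D_j$. By symmetry $D_i=D_j$. Call this set $D$. It is closed under addition.

*Step 4: linearity.* By (P1) and Step 2, $D\cap(-D)=\emptyset$. By (P2), for all $\delta\in\mathbb R^k$ and $\varepsilon>0$, at least one of $\delta+\varepsilon\mathbf 1$ and $-\delta+\varepsilon\mathbf 1$ is in $D$. Define
$$\varphi(\delta)=\sup\{\tau:\delta-\tau\mathbf 1\in D\}.$$
This function is finite, monotone and superadditive, and $D=\{\varphi>0\}$. The two facts just stated give $\varphi(-\delta)=-\varphi(\delta)$. Hence $\varphi$ is additive, and being monotone it is linear. So $\varphi(\delta)=\mu\cdot\delta$, where $\mu\succeq0$ and $\mu\cdot\mathbf 1=1$.

Now let $x,y\in\Omega$, and let $j$ report a plain valuation with top $y$. If $x\in Q_i(M)$, then $x-\varepsilon\mathbf 1\rhd_iy-\varepsilon\mathbf 1$ for small $\varepsilon>0$, so $\mu\cdot x>\mu\cdot y$.

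Conversely, if $\mu\cdot x>\mu\cdot y$, choose $x'\ll x$ and $y'\gg y$ in $\Omega$ with $\mu\cdot x'>\mu\cdot y'$. Then $y'-x'\notin D$, so (P2) gives $x\rhd_iy$, and hence $x\in Q_i(M)$. The vector $\mu$ is unique because $\Omega$ is open and nonempty. ∎

## References

1. E. Angel and E. Bampis. Mechanism design for maximum vectors. arXiv:1903.09843, 2019.
2. Y.-K. Che. Design competition through multidimensional auctions. *RAND Journal of Economics* 24, 1993.
3. A. Chiesa, S. Micali and Z. A. Zhu. Knightian analysis of the Vickrey mechanism. *Econometrica* 83, 2015.
4. E. H. Clarke. Multipart pricing of public goods. *Public Choice* 11, 1971.
5. S. Dobzinski and N. Nisan. Multi-unit auctions: beyond Roberts. arXiv:1004.1449, 2010.
6. F. Grandoni, P. Krysta, S. Leonardi and C. Ventre. Utilitarian mechanism design for multiobjective optimization. *SIAM Journal on Computing* 43, 2014.
7. J. Green and J.-J. Laffont. Characterization of satisfactory mechanisms for the revelation of preferences for public goods. *Econometrica* 45, 1977.
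8. T. Groves. Incentives in teams. *Econometrica* 41, 1973.
9. B. Holmström. Groves' scheme on restricted domains. *Econometrica* 47, 1979.
10. R. Lavi, A. Mu'alem and N. Nisan. Towards a characterization of truthful combinatorial auctions. *FOCS*, 2003.
11. R. Lavi, A. Mu'alem and N. Nisan. Two simplified proofs for Roberts' theorem. *Social Choice and Welfare* 32, 2009.
12. G. Lopomo, L. Rigotti and C. Shannon. Uncertainty in mechanism design. Working paper, 2009.
13. H. Ma, R. Meir and D. C. Parkes. Social choice with non quasi-linear utilities. arXiv:1804.02268, 2018.
14. K. Malik and D. Mishra. Pareto efficient combinatorial auctions: dichotomous preferences without quasilinearity. arXiv:2009.12114, 2020.
15. I. Nehama. Almost quasi-linear utilities in disguise: positive-representation. An extension of Roberts' theorem. arXiv:1910.12131, 2019.
16. C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. *FOCS*, 2000.
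17. K. Roberts. The characterization of implementable choice rules. In *Aggregation and Revelation of Preferences*, North-Holland, 1979.
18. W. Vickrey. Counterspeculation, auctions, and competitive sealed tenders. *Journal of Finance* 16, 1961.
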